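# A Short Proof of Mediation Identification with Separately Observed Mediator and Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural direct and indirect effects depend on how an outcome $Y$ responds to a mediator $M$, yet the two variables are often recorded in different studies. Li and Wang (2026) showed that instrumental variables (IVs) common to both studies can identify these effects despite unmeasured confounding. We give an elementary proof of their identification theorem, by integrating their bridge equation against a bounded function and taking a limit. The proof uses no completeness condition, operator theory or outcome bridge function. It also shows that their latent alignment assumption can be reduced to alignment of the one variable that is missing in the target population.

## 1 Introduction

Mediation analysis asks how much of the effect of an exposure $T$ on an outcome $Y$ passes through a mediator $M$ (Robins and Greenland, 1992). The answer depends on the mean of $Y(1,M(0))$, the outcome under exposure with the mediator held at its unexposed value.

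This mean is hard to recover when one study records $M$, another records $Y$, and a hidden variable $U$ affects both. Theorem 1 of Li and Wang (2026), hereafter LW, nevertheless identifies it. One finds a weight, depending on instruments $Z$ and covariates, that turns the mediator distribution of the exposed into the distribution of $M(0)$. The same weight is then applied to the outcomes. LW's estimation theory is built on this theorem, and it is the result we reprove.

### 1.1 Contribution

We first express everything in the target population, where the weight becomes a random variable $W$ that is independent of $U$ given the covariates. Weighting by $W$ changes the law of $M(1)$ into that of $M(0)$ and preserves the law of $U$. The outcome regression is additive in $M$ and $U$, so these two marginal laws are all that matters.

This argument dispenses with three ingredients.

1. **Completeness.** It is a hypothesis of LW's theorem, but we never invert an operator.
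2. **Latent alignment.** LW assume that the joint conditional law of $(U,M,Y)$ is shared by the sources. We move no latent or joint law between them (Theorem 2).
3. **An outcome bridge.** The standard proof of an IV weighting formula passes through a square-integrable solution of a second integral equation. We need no such solution, and under LW's hypotheses there may be none (Remark 3).

The complete proof is in Section S1 and relies only on conditioning, Fubini's theorem and dominated convergence. LW's supplement was not available to us. Our comparison is therefore with the route set out in their main text and with the standard argument described next.

### 1.2 Related Work

The closest argument comes from nonparametric IV regression (Santos, 2011; Severini and Tripathi, 2012; Bennett et al., 2022). If square-integrable functions satisfy $E[Y-\nu(M)\mid Z]=0$ and $E[w(Z)\mid M]=\rho(M)$, then $E[w(Z)Y]=E[\rho(M)\nu(M)]$. The observation that such a weight makes completeness unnecessary belongs to that literature, and our proof is a bounded form of this duality. Liu and Ghassami (2026, Theorem 2) give a weighting formula for an indirect effect, also without completeness, in a design where $M$ and $Y$ are observed together and the exposure is recorded elsewhere.

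The use of additivity to cancel a hidden confounder appears in Wang and Tchetgen Tchetgen (2018) and, for mediation, in Fulcher et al. (2019). Simons (1977) showed that the mean of a sum of two variables depends only on their marginal laws, even when neither has a mean. Beiglböck and Schachermayer (2011, Lemma 1.1) give a version for optimal transport. We borrow the truncation device behind that fact and apply it with a signed weight. None of these results is invoked in our proof.

### 1.3 Notation and Setup

We follow LW's notation. The vector $D=(T,Z,A)$ contains a binary exposure $T$, instruments $Z$ and auxiliary exposures $A$. The measured confounders are $X$, and $G=(A,X)$. Source $S=0$ records $(D,X,Y)$ and source $S=1$ records $(D,X,M)$. We write $P$ and $E_P$ for the observed law and its expectation, $p$ for its conditional densities, and $E$ for expectation under the full law $P^F$.

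For $s\in\{0,1\}$, let $\theta_s^{tt'}=E[Y(t,M(t'))\mid S=s]$. The effects of interest are
$$
{\rm NDE}_s=\theta_s^{10}-\theta_s^{00},\qquad {\rm NIE}_s=\theta_s^{11}-\theta_s^{10}.
$$
As in LW, conditional distributions are assumed to exist. The expectations that appear in the assumptions, estimands and identifying formulas are understood to converge absolutely, so that the statements have meaning. No other regularity is used.

## 2 Identification Using IVs

The data follow the structural model
$$
M=f_M(T,Z,G,U,\varepsilon_M),\qquad Y=f_Y(M,T,G,U,\varepsilon_Y). \tag{1}
$$
The potential variables are $M(t)=f_M(t,Z,G,U,\varepsilon_M)$ and $Y(t,M(t'))=f_Y(M(t'),t,G,U,\varepsilon_Y)$. The five assumptions below are LW's.

**Assumption 1** (Unconfounded exposure). $D\perp\!\!\!\perp(\varepsilon_Y,\varepsilon_M,U)\mid X,S$.

**Assumption 2** (Latent unconfounded mediator). $\varepsilon_Y\perp\!\!\!\perp\varepsilon_M\mid X,U,S$.

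**Assumption 3** (Positivity). $P(T=1\mid Z,G,S)$ is bounded away from $0$ and $1$.

**Assumption 4** (No $M$–$U$ interaction). For all $m,m'$, the contrast $E[Y\mid M=m,D,X,U,S]-E[Y\mid M=m',D,X,U,S]$ is free of $U$.

**Assumption 5** (Cross-source alignment). $P(S=1\mid D,X)$ is bounded away from $0$ and $1$, and $S\perp\!\!\!\perp(U,M,Y)\mid D,X$.

Assumption 1 gives $\varepsilon_Y\perp\!\!\!\perp D\mid \varepsilon_M,X,U,S$, which combines with Assumption 2 to give
$$
\varepsilon_Y\perp\!\!\!\perp(D,\varepsilon_M)\mid X,U,S. \tag{2}
$$
Since $M$ is a function of $(D,X,U,\varepsilon_M)$, the regression in Assumption 4 is therefore
$$
q(m,t,g,u,s)=\int f_Y(m,t,g,u,e)\,P^F_{\varepsilon_Y\mid x,u,s}(de). \tag{3}
$$
Assumption 4 refers to every $m$, and we read it as a statement about this version of the regression (see Remark 1).

LW also impose the following condition, which we will not use.

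**Condition 1** (Completeness). For each $t,g,s$, the only square-integrable $\phi$ with $E[\phi(M)\mid T=t,Z,G=g,S=s]=0$ almost surely is $\phi=0$, up to null sets.

A *bridge function* for population $s$, denoted $w_s^{10}$ by LW, is a solution $w$ of
$$
\begin{aligned}
&\int w(z,g)\,p(m\mid T=1,z,g,S=1)\,p(z,T=1\mid g,S=0)\,dz\\
&\qquad=\int p(m\mid T=0,z,g,S=1)\,p(z\mid g,S=s)\,dz
\end{aligned}\tag{4}
$$
for almost every $(m,g)$. This equation involves only the observed law. Its solutions may take negative values and need not be unique.

**Theorem 1** (Identification with known IVs). *Let Assumptions 1–5 hold and fix $s\in\{0,1\}$. Let $w$ be any solution of (4) with $E_P|w(Z,G)|<\infty$. Define*
$$
\begin{aligned}
\psi_s^{tt}(P)&=E_P\big[E_P[Y\mid T=t,Z,G,S=0]\mid S=s\big],\qquad t\in\{0,1\},\\
\psi_s^{10}(P)&=E_P\big[E_P[\mathbf 1(T=1)\,w(Z,G)\,Y\mid G,S=0]\mid S=s\big].
\end{aligned}
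$$
*Then $\theta_s^{k}=\psi_s^{k}(P)$ for $k\in\{11,10,00\}$. In particular,*
$$
{\rm NDE}_s=\psi_s^{10}(P)-\psi_s^{00}(P),\qquad {\rm NIE}_s=\psi_s^{11}(P)-\psi_s^{10}(P).
$$

LW's Theorem 1 is the special case in which Condition 1 also holds and the bridge functions are square integrable. The following remarks concern the hypotheses and are justified in Section S3. The proof of Theorem 1 does not depend on them.

**Remark 1.** If $M$ has an everywhere positive density given $(D,X,U,S)$, the theorem holds whichever version of the regression satisfies Assumption 4. Without such overlap the version matters. Allowing arbitrary values at pairs $(m,u)$ that never occur would make the theorem false, even under Condition 1.

**Remark 2.** The existence of $w$ is a hypothesis of LW's theorem, as it is of ours. It cannot be part of the conclusion, because Assumptions 1–5 and Condition 1 do not imply it. LW's Lemma 1 gives existence under an additional regularity condition. Theorem 1 applies to every integrable solution, however it is obtained.

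**Remark 3.** LW's hypotheses can hold although no function $\nu$ solves the outcome bridge equation
$$
E_P[\nu(M,G)\mid T=1,Z,G,S=1]=E_P[Y\mid T=1,Z,G,S=0]. \tag{5}
$$
The standard duality argument of Section 1.2 therefore needs an extra assumption that our proof avoids.

## 3 Extension: identification without latent alignment

Assumption 5 requires the two studies to share the conditional law of the hidden confounder and the dependence between $M$ and $Y$. Invariance across samples is a known concern in two-sample IV analysis (Zhao et al., 2019). Our proof changes source only once, and only for a single variable, which gives the following result.

**Theorem 2** (Identification under marginal alignment). *Fix $s$. Suppose that Assumptions 1, 2 and 4 hold given $S=s$, and that $P(T=t,S=s'\mid Z,G)>0$ almost surely for all $t,s'$. Suppose also that*
$$
S\perp\!\!\!\perp M\mid D,X\quad\text{if } s=0,\qquad\qquad S\perp\!\!\!\perp Y\mid D,X\quad\text{if } s=1.
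$$
*Then the conclusions of Theorem 1 hold for every solution $w$ of (4) with $E_P|w(Z,G)|<\infty$.*

Thus the other study need only supply the conditional distribution of the variable that the target study did not measure.

## Supplementary Material

### S1 Proof of Theorem 1

By Assumptions 3 and 5, every value of $(T,S)$ has positive probability given $(Z,G)$. The law of $(Z,G)$ thus has the same null sets in all four groups, so the conditional laws and the ratio below are defined almost everywhere.

Fix $g$ outside a null set, and write $E_*$ for expectation given $G=g$ and $S=s$. Under this law, Assumption 1 gives
$$
(T,Z)\perp\!\!\!\perp(U,\varepsilon_M,\varepsilon_Y). \tag{6}
$$

**Step 1: pass to the target population.** Given $Z=z$, the variables $M(t)$ and $Y(t,M(t))$ are functions of $(U,\varepsilon_M,\varepsilon_Y)$. By (6), their laws are unchanged by conditioning on the event $T=t$, on which they equal $M$ and $Y$. Changing source by Assumption 5, we obtain the equalities in law
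$$
\begin{aligned}
(M(t)\mid z,g,S=s)&\sim(M\mid T=t,z,g,S=1),\\
(Y(t,M(t))\mid z,g,S=s)&\sim(Y\mid T=t,z,g,S=0).
\end{aligned}\tag{7}
$$
Taking means in the second line and averaging over $(Z,G)$ given $S=s$ proves $\theta_s^{tt}=\psi_s^{tt}(P)$.

For the cross term, put
$$
W=w(Z,g)\,\frac{p(Z,T=1\mid g,S=0)}{p(Z\mid g,S=s)}.
$$
Then $E_*|W|=E_P[\mathbf 1(T=1)|w|\mid g,S=0]<\infty$. Integrate (4) against a bounded measurable $\phi(m)$. Fubini's theorem and the first line of (7) give
$$
E_*[W\phi(M(1))]=E_*[\phi(M(0))]. \tag{8}
$$
The second line of (7) gives
$$
E_*[W\,Y(1,M(1))]=E_P[\mathbf 1(T=1)\,wY\mid g,S=0]. \tag{9}
$$
The same identity holds with absolute values, so $W\,Y(1,M(1))$ is integrable.

**Step 2: choose the test function.** Fix any $m_0$ and let $b(u)=q(m_0,1,g,u,s)$. By Assumption 4, $q(m,1,g,u,s)-b(u)$ is a function $h(m)$ of $m$ alone. Since $M(t)$ is a function of $(Z,U,\varepsilon_M)$, (2) and (3) give
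$$
E_*[Y(1,M(t))\mid Z,U,\varepsilon_M]=h(M(t))+b(U),\qquad t=0,1. \tag{10}
$$
Let $h_n$ and $b_n$ be $h$ and $b$ with their values clipped to $[-n,n]$, and take $\phi=h_n+E_*[b_n(U)]$ in (8). By (6), $W$ is independent of $U$, so $E_*[W]\,E_*[b_n(U)]=E_*[Wb_n(U)]$. Hence (8) reads
$$
E_*\big[W\{h_n(M(1))+b_n(U)\}\big]=E_*\big[h_n(M(0))+b_n(U)\big]. \tag{11}
$$

**Step 3: remove the clipping.** Clipping is odd and 1-Lipschitz, so
$$
|h_n(m)+b_n(u)|\le|h(m)+b(u)|.
$$
Both $W\{h(M(1))+b(U)\}$ and $h(M(0))+b(U)$ are integrable, because by (10) they are conditional expectations of $W\,Y(1,M(1))$ and $Y(1,M(0))$. Dominated convergence in (11) therefore gives
$$
E_*[W\,Y(1,M(1))]=E_*[Y(1,M(0))].
$$
Substituting (9) and averaging over $G$ given $S=s$ yields $\psi_s^{10}(P)=\theta_s^{10}$. $\qquad\blacksquare$

### S2 Proof of Theorem 2

Section S1 uses Assumptions 1, 2 and 4 only given $S=s$. It uses the bounds in Assumptions 3 and 5 only to ensure that the four groups have positive conditional probability. The independence in Assumption 5 enters only in (7). When $s=0$, only the first line of (7) changes source, and $S\perp\!\!\!\perp M\mid D,X$ justifies it. When $s=1$, only the second line does, and $S\perp\!\!\!\perp Y\mid D,X$ justifies it. $\qquad\blacksquare$

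### S3 Details for Remarks 1–3

In each example, $S$ and $T$ are Bernoulli$(1/2)$, there is no $G$, the exogenous variables are mutually independent, and unlisted ones are constant. Assumptions 1, 2, 3 and 5 then hold.

**Remark 1.** Suppose that $M$ has a positive conditional density with respect to a measure $dm$, and that some version of the regression satisfies Assumption 4. Fix $T=1$, $s$ and almost any $g$. That version agrees with $q$ for almost every $(m,u,z)$ under $dm\otimes P^F_{U\mid g,s}\otimes P_{Z\mid g,s}$. Fixing a suitable $z$ gives $q=h(m)+b(u)$ almost everywhere under $dm\otimes P^F_{U\mid g,s}$. By (6) and Assumption 3, the law of each $(M(t),U)$ has a density with respect to this product. So (10) holds, and it is the only consequence of Assumption 4 that the proof uses.

For the second claim, let $Z$ and $U$ be Bernoulli$(1/2)$ and set
$$
M=Z\,\mathbf 1(U=T),\qquad Y=\beta\,TM(1-U).
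$$
Then $Y=0$ almost surely, so the zero function is a version of the regression with no interaction. Condition 1 holds because $E[\phi(M)\mid T,Z,S]$ equals $\phi(0)$ at $Z=0$ and $\{\phi(0)+\phi(1)\}/2$ at $Z=1$. The constant $w=2$ solves (4). The observed law does not depend on $\beta$, yet ${\rm NDE}_s=\beta E[Z(1-U)]=\beta/4$.

**Remark 2.** Let $Z$ and $\varepsilon_M$ be standard normal, and set $M=Z+(1+T)\varepsilon_M$ and $Y=M$. Assumption 4 is trivial, and Condition 1 is the completeness of the normal location family. If (4) had an integrable solution, then (8) with $\phi(m)=\cos(\xi m)$ would give
$$
e^{-2\xi^2}E_*[W\cos(\xi Z)]=e^{-\xi^2}.
$$
This forces $E_*|W|\ge e^{\xi^2}$ for every $\xi$, which is impossible.

**Remark 3.** Let $Z$ be standard normal and $U$ standard Cauchy, and set $M=T+Z+U$ and $Y=M-U$. Assumption 4 holds. The function $w(z)=2e^{-z-1/2}$ solves (4), since it shifts the law of $Z$ by $-1$. The variables $w(Z)$, $Y$ and $Y(t,M(t'))=t'+Z$ have moments of all orders.

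To check Condition 1, note that $v\mapsto E[\phi(v+U)]$ is the Poisson integral of $\phi$ at height one in the upper half-plane. If it vanishes, the Poisson integral vanishes at all greater heights by the semigroup property, and then everywhere by analyticity. Hence $\phi=0$ almost everywhere.

A solution of (5) would satisfy $E[\nu(v+U)]=v$ for almost every $v$. Absolute convergence at one $v$ gives $\int|\nu(m)|(1+m^2)^{-1}dm<\infty$. Let $U'$ be an independent copy of $U$. Since $U'+U$ is again Cauchy, $\nu(U'+U)$ is integrable. Its conditional mean given $U'$ is $U'$, which is not integrable, a contradiction.
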